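# Near-Tight Query Complexity of Minimax Bilevel Problems with a Smooth Strongly Convex Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Dai and Tong introduced minimax bilevel problems in which a vector of $d$ prices, chosen by the maximizer, drives a lower-level problem. They stated an $O(\epsilon^{-3}\log\epsilon^{-1})$ bound for finding an $\epsilon$-KKT solution. We study the number of lower-level queries needed in fixed dimension, when the upper-level objective is known and the lower level is strongly convex, with bounded second and third derivatives and interior solutions.

Firstly, for $d\ge2$ and $O(d)$ other variables, every randomized algorithm needs $\Omega(\epsilon^{-(d-1)/2})$ queries, even for a price-taking follower with condition number $1+o(1)$. Hence no method attains the stated rate uniformly once $d\ge8$. Secondly, $\widetilde O(\epsilon^{-d/2})$ deterministic queries suffice if computation between queries is unrestricted. When derivatives up to order $p+1$ are bounded, the two exponents become $(d-1)/p$ and $d/p$. Finally, the same method finds an $\epsilon$-stationary point of a smooth nonconvex-nonconcave minimax problem in fixed dimension $n$ from $\widetilde O(\epsilon^{-n/2})$ function values, whereas Brouwer fixed points cost $\Theta(\epsilon^{-(n-1)})$.

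## 1 Introduction

Hu, Wang, Dai and Tong [1] study the minimax bilevel problem

$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ \lambda\in\Lambda}\ f(x,y,\lambda):=\bar f(x,y)+\lambda^T(Ax+By-c)
\quad\text{s.t.}\quad y\in\mathop{\arg\min}_{z\in\mathcal Y}g(z,\lambda), \tag{1.1}
$$

where $\mathcal X\subset\mathbb R^{d_x}$, $\mathcal Y\subset\mathbb R^{d_y}$ and $\Lambda\subset\mathbb R^d$ are compact and convex, $\bar f$ is smooth and nonconvex, and $g(\cdot,\lambda)$ is convex. They state that a first-order penalty method finds an $\epsilon$-KKT solution in $O(\epsilon^{-3}\log\epsilon^{-1})$ iterations, and they ask whether this order can be improved. We show that the exponent must grow linearly with $d$, and we determine its slope for smooth strongly convex lower levels.

### 1.1 Background

In the power system application of [1], an operator announces prices $\lambda$ and a microgrid responds with a dispatch $\bar y(\lambda)$. It is natural to suppose that the operator knows its own objective but can only probe the cost of the microgrid.

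For a smooth strongly convex follower, a price grid of mesh $\sqrt\epsilon$ determines the whole response, and so the global minimax value, to accuracy $O(\epsilon)$. This takes $O(\epsilon^{-d/2})$ lower-level solves. One would hope that a KKT solution is much cheaper. Yet it is not obvious that it is even as cheap, since that grid determines derivatives only to accuracy $\sqrt\epsilon$. We prove that the two costs agree up to a factor $\epsilon^{-1/2}$ and logarithms.

### 1.2 Related works

**Bilevel optimization.** The $\epsilon$-KKT notion is due to Lu and Mei [2]. Without the minimax structure they obtained $\widetilde O(\epsilon^{-4})$ for convex lower levels. For smooth strongly convex lower levels, the penalty gradient approximates the hypergradient [3], and $\widetilde O(\epsilon^{-2})$ queries suffice [4]. These bounds do not depend on the dimension.

**Minimax optimization.** Bernasconi and Castiglioni [5] proved PPAD-hardness of stationarity under product constraints. Hardness persists for quadratic objectives [6] and, at exponentially small tolerance, for one variable per player [7]. Kalavasis et al. [8] proved a deterministic $\Omega(\epsilon^{-1/2})$ query bound for one variable per player.

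The closest result to ours is that of Bernasconi, Castiglioni, Celli and Hollender [9]: in dimension $n$, $2^{n^{\Omega(1)}}$ queries are needed at accuracy $1/\mathrm{poly}(n)$. With $g\equiv0$, this already excludes a dimension-free polynomial bound for (1.1). It does not exclude $C_n\epsilon^{-3}$, and it hides the difficulty in the upper-level objective. We borrow from [5, 9] the idea of combining an inner and an outer hard problem so that every stationary point solves one of them. Their constructions evaluate the hard problem at many points at once, which a sharp exponent cannot afford.

**Fixed points and critical points.** Hirsch, Papadimitriou and Vavasis [10] introduced the hidden-path technique for Brouwer lower bounds. The complexity in fixed dimension $n$ is $\Theta(\epsilon^{-(n-1)})$ [11], also for randomized algorithms [12]. To our knowledge this was the best general upper bound for minimax stationarity. Our upper bound adapts the deformation and linking arguments of critical point theory [13].

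### 1.3 Contributions

Our results hold in fixed dimension under Assumption 2.1, whose parameter $p\ge2$ measures the smoothness of the follower.

Firstly, we prove a randomized lower bound $\Omega(\epsilon^{-(d-1)/p})$ for $d\ge2$, $d_x=2d+2$ and $d_y=2d+9$. The only unknown is a nearly quadratic convex cost.

Secondly, we prove a deterministic upper bound of $\widetilde O(\epsilon^{-d/p})$ queries for all fixed $d_x,d_y$. Thus the worst-case exponent is $d/p$ up to an additive $1/p$. We do not close this remaining gap, and the upper bound does not count computation.

Thirdly, we obtain the query bound $\widetilde O(\epsilon^{-n/2})$ for ordinary smooth minimax problems in $n$ variables. It improves on the fixed-point bound for every $n\ge3$.

### 1.4 Organization

Section 2 states the model and the main theorems. Sections 3 and 4 prove the lower and upper bounds. Section 5 gives two applications, and Section 6 concludes. Auxiliary lemmas are proved in the appendices.

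### 1.5 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(o,r)$ for a closed ball, and $N_{\mathcal X}(x)$ for a normal cone. A cutoff is a smooth function with values in $[0,1]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the dimensions and on the parameters $p,L$ below. The notation $\widetilde O$ also hides a power of $\log\epsilon^{-1}$ that depends on the dimensions.

## 2 Problem setting and main results

**Assumption 2.1.** Let $p\ge2$ be an integer and let $L\ge1$.

1. The sets $\mathcal X,\mathcal Y,\Lambda$ are nonempty, compact and convex, and each lies in $\mathbb B(0,L)$.
2. The gradient of $f$ is $L$-Lipschitz on the whole space, and $|\nabla f(0)|\le L$.
3. The function $g$ is $C^{p+1}$ on the whole space, its derivatives of orders $2,\dots,p+1$ are bounded by $L$, and $g(\cdot,\lambda)$ is $L^{-1}$-strongly convex.
4. For $\lambda\in\Lambda$, the unconstrained minimizer $\bar y(\lambda)$ of $g(\cdot,\lambda)$ satisfies $\mathbb B(\bar y(\lambda),L^{-1})\subset\mathcal Y$.

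An algorithm knows $f,\mathcal X,\mathcal Y,\Lambda,p,L$. A query returns $g$ and $\nabla g$ at one point. Put

$$
P_\rho(x,y,\lambda,z)=f(x,y,\lambda)-\rho\big(g(y,\lambda)-g(z,\lambda)\big),\qquad \Phi(x,\lambda)=f(x,\bar y(\lambda),\lambda).
$$

**Definition 2.2.** A point $(x,y,\lambda)\in\mathcal X\times\mathcal Y\times\Lambda$ is an *$\epsilon$-KKT solution* if $g(y,\lambda)-\min_{\mathcal Y}g(\cdot,\lambda)\le\epsilon$ and, for some $z\in\mathcal Y$ and $\rho\ge0$, each of

$$
\operatorname{dist}(-\nabla_xP_\rho,N_{\mathcal X}(x)),\quad
\operatorname{dist}(\nabla_yP_\rho,N_{\mathcal Y}(y)),\quad
\operatorname{dist}(\nabla_\lambda P_\rho,N_\Lambda(\lambda)),\quad
\operatorname{dist}(-\nabla_zP_\rho,N_{\mathcal Y}(z))
$$

is at most $\epsilon$. A point $(x,\lambda)\in\mathcal X\times\Lambda$ is *$\epsilon$-stationary for $\Phi$* if $\operatorname{dist}(-\nabla_x\Phi,N_{\mathcal X}(x))\le\epsilon$ and $\operatorname{dist}(\nabla_\lambda\Phi,N_\Lambda(\lambda))\le\epsilon$.

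**Remark 2.3.** This is the normal-cone form of [2]. The definition in [1] uses gradient mappings with free step constants. These constants must be restricted, because the mappings vanish as the constants tend to zero. The complexity theorem of [1] takes them no smaller than the smoothness constant of $P_\rho$. For such constants, one projected gradient step, of length $O(\epsilon)$, turns their $\epsilon$-KKT solution into an $O(\epsilon)$-KKT solution in our sense. Conversely, our residuals bound theirs. Both theorems below therefore hold for either definition.

**Theorem 2.4 (lower bound).** *Let $d,p\ge2$. There are $L,c_*,\epsilon_0>0$, depending only on $d$ and $p$, with the following property. For every $\epsilon\le\epsilon_0$ there is a finite family of instances satisfying Assumption 2.1, with $d_x=2d+2$ and $d_y=2d+9$, such that:*

1. *All instances share the same $f,\mathcal X,\mathcal Y,\Lambda$.*
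2. *In each, $g(z,\lambda)=h(z)-\langle\lambda,z'\rangle$, where $z'$ denotes the first $d$ coordinates of $z$, and $\|\nabla^2h-I\|=O(\sqrt\epsilon)$ everywhere.*
3. *Any randomized algorithm making at most $c_*\epsilon^{-(d-1)/p}$ queries finds an $\epsilon$-KKT solution with probability less than $1/2$ on some instance.*

*The same holds for $\epsilon$-stationary points of $\Phi$, and also when each query returns all derivatives of $g$.*

**Theorem 2.5 (upper bound).** *Under Assumption 2.1, a deterministic algorithm with unrestricted computation finds an $\epsilon$-KKT solution, and an $\epsilon$-stationary point of $\Phi$, using $\widetilde O(\epsilon^{-d/p})$ queries.*

## 3 Lower bound analysis

We encode a hidden path as a valley that winds around a circle and advances one edge per turn. A function of bounded range cannot keep a fixed slope along a very long valley. A second hidden instance repairs this by supplying a *ratchet*: a periodic function that increases with the angle at all its stationary points, except those that solve the second instance.

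The price vector has to address both instances. It does so in disjoint sectors of the circle, while a minimizing variable stores the position on the path.

### 3.1 Two discrete problems

**Theorem 3.1** (Chen and Teng [12]). *Fix $d\ge2$. Each of the following problems has randomized query complexity $\Omega(M^{d-1})$.*

**(P)** *A directed subgraph of the grid graph on $\{1,\dots,M\}^d$ has all in-degrees and out-degrees at most one, and no two opposite edges. Its edges form disjoint cycles and one path, whose source is given. A query to a vertex returns its edges. Find the sink of the path.*

**(Z)** *A map $\varphi:\{-M,\dots,M\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ keeps $k+\varphi(k)$ in its domain and never takes opposite nonzero values at points at $\ell_\infty$-distance one. A query returns $\varphi(k)$. Find a zero of $\varphi$.*

These are the end-of-a-path and zero-point problems of [12]. An answer can be checked with one query, so success probabilities can be amplified. By Yao's principle, each problem has a distribution on which a small constant times $M^{d-1}$ queries succeed with probability less than $1/4$. For (P) the source can be fixed, since it is given.

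Draw the two instances independently. By the union bound,

$$
\text{solving at least one of the two with probability }\ge 1/2\text{ takes }\Omega(M^{d-1})\text{ queries.}\tag{3.1}
$$

Translate the vertex set $V$ of (P) so that the source is $0$. Let $i^+$ be the successor of $i$, with $i^+=i$ for isolated vertices. Then $i\mapsto i^+$ is a bijection from $V\setminus\{\mathrm{sink}\}$ onto $V\setminus\{0\}$.

Extend $\varphi$ to $\mathbb Z^d$ by projection onto its domain. Call $\lambda\in\mathbb R^d$ *exposed* if $\varphi(k)=0$ for some $k$ with $|k-M\lambda|_\infty<1$.

### 3.2 The ratchet

Put $c_0=1/(\sqrt d\,(2d+2))$.

**Lemma 3.2.** *There is a smooth map $v:\mathbb R^d\to\mathbb R^d$ with the following properties.*

1. *$v(\lambda)=\lambda$ outside $[-2,2]^d$, and $|v|\le2\sqrt d$ on that cube.*
2. *$|v(\lambda)|\ge c_0$ unless $\lambda$ is exposed.*
3. *For $j\ge1$ its $j$-th derivatives are $O(M^j)$. Near any point it is determined by $O(1)$ values of $\varphi$.*

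*Proof.* See Appendix A. ∎

Fix a cutoff $\psi$ on $\mathbb R^d$ with $\psi(0)=1$ and support in $\mathbb B(0,c_0/2)$. Define

$$
H=24d+2\pi,\qquad C_1=H\sup|\nabla\psi|,\qquad T=2+C_1/c_0,\qquad R=C_1+2\sqrt d+1,
$$

and let $\Xi=\mathbb B(0,T(R+1)+1)\subset\mathbb R^d$. Put $\mathcal N(\lambda)=\{0\}$ if $|\lambda|<R$, and $\mathcal N(\lambda)=\mathbb R_+\lambda$ otherwise. This map has a closed graph.

Choose disjoint closed intervals $I_1<\dots<I_5$ in $(3,2\pi-3)$. Let $(t_1,t_2,t_3)(\theta)$ be smooth, $2\pi$-periodic, and constant between these intervals. During $I_j$ it moves monotonically along the $j$-th segment of the loop

$$
(1,0,0)\to(1,0,H)\to(0,1,H)\to(0,T,H)\to(0,T,0)\to(1,0,0).
$$

Define $m$ by $m(0)=0$ and

$$
m'=1-t_3'\ \text{ on }I_1,\qquad m'=1+24d\,t_2'\ \text{ on }I_2,\qquad m'=1\ \text{ elsewhere in the period}.
$$

The choice of $H$ makes $m$ periodic. For $\xi,\lambda,v\in\mathbb R^d$ set

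$$
W(\theta,\xi,\lambda,v)=|\xi-t_1\lambda-t_2v|^2+t_3\psi(\xi)+m(\theta).
$$

For $|\theta|\le3$ this equals $|\xi-\lambda|^2+\theta$.

**Lemma 3.3.** *Let $|\lambda|\le R+1$ and $|v|\ge c_0$, and assume that either $v=\lambda$ or $|\lambda|,|v|\le2\sqrt d$. Suppose that $\xi\in\Xi$ and $-\nabla_\xi W\in N_\Xi(\xi)$. If $\theta\in I_1$, suppose also that $-2\xi\in\mathcal N(\lambda)$. Then $\partial_\theta W\ge1$.*

*Proof.* See Appendix A. ∎

The extra hypothesis on $I_1$ is stationarity in $\lambda$, because there $\nabla_\lambda(W-|\lambda|^2)=-2\xi$.

### 3.3 Transport along the path

Let $u$ be a smooth radial function on $\mathbb R^d$ with $u(0)=1$. Assume that it has negative radial derivative for $0<|\alpha|<1/8$ and vanishes for $|\alpha|\ge1/8$. Put

$$
u_o=u(\cdot-o),\qquad S_0=\sum_{i\in V}u_i,\qquad S_8=S_0-u.
$$

These two sums do not depend on the hidden edges.

**Lemma 3.4.** *There are smooth functions $S_1,\dots,S_7:\mathbb R^d\to[0,1]$ with the following properties.*

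1. *Each $S_j$ is a sum over $i\in V\setminus\{\mathrm{sink}\}$. The $i$-th term is supported within distance $2$ of $i$, and is the translate by $i$ of a function depending only on $j$ and $i^+-i$.*
2. *For $0\le j\le7$, every convex combination of $S_j$ and $S_{j+1}$ has value $0$ or $1$ at each of its critical points at distance at least $1$ from the sink.*

*Proof.* See Appendix A. ∎

The next lemma supplies the shape of the valley. Write $\omega\in\mathbb R^2$ in polar coordinates $(r,\theta)$, with $\theta\in[-\pi,\pi]$.

**Lemma 3.5.** *There are smooth functions $U(\omega)$, $\beta(r)\ge0$ and $\beta_0(r,\theta)\ge0$, and a number $\gamma\in(0,2)$, with the following properties.*

1. *$U=r^2$ for $r\ge1$. It has a single critical point $\omega_*$, which has $0<r<1$ and $\theta=0$.*
2. *$\beta$ is supported in $[1,4]$. The function $\beta_0$ vanishes near the origin, for $r\ge4$, and for $\theta\le-1$. It equals $\beta$ for $\theta\ge1$, and $\beta_0(\omega_*)>0$.*
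3. *Let $\tilde\beta=\beta$, or let $\tilde\beta=\beta_0$ and $|\theta|\le1$. If $\tilde\beta(\omega)>0$ and $|\nabla(U-\tilde\beta)(\omega)|\le\gamma$, then either*
   - *$|r-2|<1/8$ and $\partial_\theta(U-\tilde\beta)\ge0$, or*
   - *$|r-3|<1/8$ and $\partial_\theta(U-\tilde\beta)\le0$.*

*Proof.* See Appendix A. ∎

### 3.4 A minimax function whose stationary points are all hidden

The minimizing variable is

$$
x=(\omega,a,\xi)\in\mathcal X:=\mathbb B(0,5)\times[-2,2]^d\times\Xi .
$$

We build the objective from three pieces.

**Valley.** Let $k_0,\dots,k_8$ be a smooth partition of unity in $\theta\in[-\pi,\pi]$. Require that $k_0=1$ for $\theta\le2$, that $k_8=1$ for $\theta\ge5/2$, and that at each $\theta$ at most two consecutive terms are nonzero. Define

$$
D(\omega,\alpha,\alpha')=\beta\Big[k_0S_0(\alpha)+\sum_{j=1}^7k_jS_j(\alpha')+k_8S_8(\alpha)\Big]+(\beta_0-\beta)\,u(\alpha).
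$$

For $\theta\le2$ this equals $\beta S_8(\alpha)+\beta_0u(\alpha)$. For $\theta\ge1$ the last term vanishes. On both sides of $\theta=\pm\pi$ it equals $\beta S_8(\alpha)$. Hence $D$ is smooth and nonnegative. It depends on $\alpha'$ only for $\omega$ in

$$
\mathcal T=\{1\le r\le4,\ 2\le\theta\le5/2\}.
$$

**Two ratchets.** For $j=2,3$, let $\chi_j(r)$ be a cutoff equal to $1$ for $|r-j|\le1/8$ and to $0$ for $|r-j|\ge1/4$. Put

$$
W^*=\chi_2W(\theta,\xi,\lambda,v)+\chi_3W(-\theta,\xi,\lambda,v)+(1-\chi_2-\chi_3)|\xi-\lambda|^2 .
$$

Outside the set $\mathcal R=\{1\le r\le4,\ |\theta|\ge3\}$, we have $W^*=|\xi-\lambda|^2+(\chi_2-\chi_3)\theta$. Choose $\Gamma$, depending only on $d$, so that

$$
|\nabla_\omega W^*|\le\gamma\Gamma\qquad\text{whenever }\xi\in\Xi\text{ and }|\lambda|,|v|\le R+1.\tag{3.2}
$$

**Tether.** The compact sets $\mathcal R$ and $\mathcal T$ are disjoint. Choose cutoffs $s_1(\omega),s_2(\omega)$ with $s_1=0$ near $\mathcal R$, $s_2=1$ near $\mathcal T$, and $s_1=1$ near the support of $s_2$. For a constant $K\ge1$ put

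$$
\kappa=\frac1{1-s_1+s_1/M}+KM^2s_2,\qquad \Pi=\kappa\,|\lambda-s_1a|^2 .
$$

Then $\kappa\ge1$ and $|\nabla\kappa|=O(K\kappa^2)$, the latter because $\kappa\ge M$ on the support of $s_2$. Since $1-s_1\ge0$ is smooth, $|\nabla s_1|^2=O(1-s_1)$. It follows that $\kappa$ has $C^2$ norm $O(KM^2)$.

The hard function is

$$
G(x,\lambda)=\Gamma\big(U(\omega)-D(\omega,Ma,M\lambda)\big)+\sqrt{M^{-2}+|a|^2}+W^*(\omega,\xi,\lambda,v(\lambda))-\Pi .\tag{3.3}
$$

**Proposition 3.6.** *There are $K$, $M_0$ and $\delta_0>0$, depending only on $d$, such that the following holds for all $M\ge M_0$ and all instances of (P) and (Z). If $x\in\mathcal X$, $|\lambda|\le R+1$, and*

$$
\operatorname{dist}(-\nabla_xG,N_{\mathcal X}(x))\le\delta_0,\qquad \operatorname{dist}(\nabla_\lambda G,\mathcal N(\lambda))\le\delta_0,
$$

*then $\lambda$ is exposed or $|Ma-\mathrm{sink}|\le2$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples with $K\to\infty$, $M\ge K$, and residuals at most $\delta=K^{-2}$. All limits below are taken along this sequence. Write $\alpha=Ma$.

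*Step 1: eliminating the tether.* If $\omega\in\mathcal R$, then $\Pi=|\lambda|^2$ near the point, and $D$ does not depend on $\lambda$.

Now let $\omega\notin\mathcal R$. Testing the $\xi$-condition against $\xi-\lambda$ gives $|\xi-\lambda|\le\delta/2$. The $\lambda$-condition reads

$$
2(\lambda-\xi)-2\kappa(\lambda-s_1a)-\Gamma\nabla_\lambda D=\nu+O(\delta),\qquad \nu\in\mathcal N(\lambda),
$$

where $\nabla_\lambda D=M\nabla_{\alpha'}D$. Since $|a|<R$, we have $\langle\nu,\lambda-s_1a\rangle\ge0$. Testing against $\lambda-s_1a$ gives

$$
2\kappa|\lambda-s_1a|\le2\delta+\Gamma|\nabla_\lambda D|.
$$

There are two subcases.

- If $\omega\notin\mathcal T$, then $\nabla_\lambda D=0$. Hence $\nabla_a\Pi=O(\delta)$ and $\nabla_\omega\Pi=O(K\delta^2+\delta)$.
- If $\omega\in\mathcal T$, then $s_1=1$, $\nabla_\omega\Pi=0$, $\kappa\ge KM^2$ and $\nabla_\lambda D=O(M)$. Hence $M|\lambda-a|=O(1/K)$, so $\nu=0$. Therefore $\nabla_a\Pi=-\nabla_\lambda\Pi=\Gamma\nabla_\lambda D+O(\delta)$.

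In every case, with $D$ evaluated at $(\omega,\alpha,M\lambda)$,

$$
\nabla_aG=-\Gamma M(\nabla_\alpha+\nabla_{\alpha'})D+\frac{\alpha}{\sqrt{1+|\alpha|^2}}+o(1),\tag{3.4}
$$

$$
\nabla_\omega G=\Gamma\nabla_\omega(U-D)+\nabla_\omega W^*+o(1).\tag{3.5}
$$

If $|a|_\infty=2$, then $D$ vanishes near the point, and (3.4) gives $\langle\nabla_aG,a\rangle\ge1$. If $|\omega|=5$, then (3.5) gives $\nabla_\omega G=2\Gamma\omega+o(1)$. Both contradict the $x$-condition. So $a$ and $\omega$ are interior, and both (3.4) and (3.5) tend to zero.

*Step 2: passing to the limit.* Put $\bar D(\omega,\alpha)=D(\omega,\alpha,\alpha)$. Whenever $D$ depends on $\alpha'$, we have $M\lambda-\alpha\to0$. So $D$ and $\bar D$ have the same values and first derivatives in the limit.

Translate the grid coordinate by the lattice point nearest to $\alpha$. By Lemma 3.4(1), only finitely many functions $\bar D$ can occur near the translated point. Pass to a subsequence on which this function is fixed and on which $\omega,\xi,\lambda,v(\lambda)$ and the translated $\alpha$ converge. Dividing (3.4) by $M$, we obtain at the limit

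$$
\nabla_\alpha\bar D=0,\qquad \Gamma\nabla_\omega(U-\bar D)+\nabla_\omega W^*=0.\tag{3.6}
$$

By (3.2), $|\nabla_\omega(U-\bar D)|\le\gamma$.

*Step 3: the case $\bar D=0$.* Since $\bar D\ge0$, we have $\nabla_\omega\bar D=0$. Thus $|\nabla U|\le\gamma<2$, which forces $r<1$. There $\nabla_\omega W^*=0$, so $\omega=\omega_*$ by (3.6).

Near $\omega_*$ we have $D=\beta_0(\omega)u(\alpha)$, in the original coordinates. The first two terms of (3.4) are then both nonnegative multiples of $\alpha$. Hence $\alpha\to0$, and the limit of $\bar D$ is $\beta_0(\omega_*)>0$. This is a contradiction.

*Step 4: the case $\bar D>0$.* If $\theta>1$, then $\bar D=\beta\sum_jk_jS_j$. By (3.6) and Lemma 3.4(2), the sum equals $1$. This is its maximum possible value, so its $\theta$-derivative vanishes and $\nabla_\omega\bar D=\nabla\beta$.

If $\theta\le1$, then $\bar D=\beta S_8+\beta_0u$ is a sum of disjointly supported bumps in $\alpha$. By (3.6), $\alpha$ is the center of one of them.

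In all cases $\nabla_\omega\bar D=\nabla\tilde\beta$, where $\tilde\beta$ satisfies the hypotheses of Lemma 3.5(3).

The hypotheses of Lemma 3.3 also pass to the limit. Indeed, no $\lambda$ in the sequence is exposed, so Lemma 3.2 gives the conditions on $v$. The $\xi$-condition is closed. When the relevant ratchet is in phase $I_1$, we have $\nabla_\lambda G=-2\xi$ on a neighborhood, which gives $-2\xi\in\mathcal N(\lambda)$.

In the first alternative of Lemma 3.5(3), $W^*=W(\theta,\cdot)$ locally, so

$$
\Gamma\partial_\theta(U-\tilde\beta)+\partial_\theta W^*\ge1 .
$$

In the second, $W^*=W(-\theta,\cdot)$ locally, and the same expression is at most $-1$. Either conclusion contradicts (3.6). ∎

### 3.5 Moving all hidden data into the follower

Fix $K$ as in Proposition 3.6. The function $G$ is affine in the hidden vector

$$
b(\lambda)=\big(v(\lambda),\,|v(\lambda)|^2,\,S_1(M\lambda),\dots,S_7(M\lambda),\,0\big)\in\mathbb R^{d+9}.
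$$

That is, $G=G_0(x,\lambda)+\langle\ell(x,\lambda),b(\lambda)\rangle$. Here $G_0$ is known and has $C^2$ norm $O(M^2)$ on bounded sets, and $\ell$ is smooth and independent of $M$.

The last coordinate of $\ell$ is free. We choose it so that $|\ell|$ equals a constant $C_2\ge1$ on a neighborhood of $\mathcal X\times\mathbb B(0,R+2)$. On that neighborhood,

$$
(\mathrm D\ell)^T\ell=0,\tag{3.7}
$$

where $\mathrm D$ denotes the Jacobian. We also multiply $b$ by a fixed compactly supported cutoff equal to $1$ on $\mathbb B(0,R+2)$. Then the $j$-th derivatives of $b$ are $O(M^j)$ everywhere, for all $j\ge0$.

**Proof of Theorem 2.4.** Let $M=\lfloor(c_1/\epsilon)^{1/p}\rfloor$ for a small constant $c_1$, and put $\eta=M^{-p}$. Thus $\epsilon\le c_1\eta$. Write $z=(z',z'')\in\mathbb R^d\times\mathbb R^{d+9}$, and similarly for $y$. Take

$$
\Lambda=\mathbb B(0,R),\qquad \mathcal Y=\mathbb B(0,R+1)\times\mathbb B(0,1).
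$$

Set $A,B,c$ in (1.1) to zero. Let $\zeta$ be a compactly supported cutoff equal to $1$ on the unit ball, and define

$$
\bar f(x,y)=\eta\,G_0(x,y')+\langle\ell(x,y'),y''\rangle,
$$

$$
h(z)=\tfrac12|z|^2-\eta\,\zeta(Mz'')\langle z'',b(z')\rangle+\tfrac12\eta^2|b(z')|^2 .
$$

Multiply $\bar f$ by a fixed compactly supported cutoff equal to $1$ near $\mathcal X\times\mathcal Y$.

*The instance is admissible.* The function $\bar f$ has $C^2$ norm $O(1)$. The $j$-th derivatives of $h-\frac12|z|^2$ are $O(M^{j-1-p})$ for $j\le p+1$. They are therefore bounded, and $\|\nabla^2h-I\|=O(M^{1-p})=O(\sqrt\epsilon)$. For $|z''|\le1/M$,

$$
h(z)=\tfrac12|z'|^2+\tfrac12|z''-\eta b(z')|^2 .\tag{3.8}
$$

Hence $\bar y(\lambda)=(\lambda,\eta b(\lambda))$, and Assumption 2.1 holds. Moreover $\Phi=\eta G$ near $\mathcal X\times\Lambda$. Each query to $g$ can be answered with $O(1)$ queries to (P) and (Z).

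*Decoding an $\epsilon$-KKT solution.* Let $(x,y,\lambda)$ be such a solution, with associated $z$ and $\rho$. Strong convexity and the gap condition give $|y-\bar y(\lambda)|\le2\sqrt\epsilon\le1/(2M)$. So $y$ is interior to $\mathcal Y$, and (3.8) applies near $y$.

The $y''$-condition gives

$$
\rho\,(y''-\eta b(y'))=\ell(x,y')+O(\epsilon).\tag{3.9}
$$

Since $|\ell|\ge1$ and $|y''-\eta b(y')|\le2/M$, this forces $\rho\ge1$. By (3.7) and (3.9),

$$
(\mathrm D\ell)^Ty''=\eta\,(\mathrm D\ell)^Tb(y')+O(\epsilon).
$$

Substitute this and (3.9) into the $x$-condition and the $y'$-condition. We obtain

$$
\operatorname{dist}\big(-\eta\nabla_xG(x,y'),N_{\mathcal X}(x)\big)=O(\epsilon),\qquad
\eta\nabla_\lambda G(x,y')=\rho(y'-\lambda)+O(\epsilon).
$$

The $z$-condition and strong convexity give $\rho|z-\bar y(\lambda)|\le2\epsilon$. The $\lambda$-condition gives $\rho(y'-z')=\nu+O(\epsilon)$ for some $\nu\in N_\Lambda(\lambda)$. Therefore $\rho(y'-\lambda)=\nu+O(\epsilon)$.

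Put $\hat\lambda=\lambda+\nu/\rho$. Then $|\hat\lambda-y'|=O(\epsilon)$, $|\hat\lambda|\le R+1$, and $\nu\in\mathcal N(\hat\lambda)$. The map $\eta\nabla G$ is $O(1)$-Lipschitz. So at $(x,\hat\lambda)$ both residuals of Proposition 3.6 are $O(\epsilon/\eta)=O(c_1)$, uniformly in $\rho$. They are at most $\delta_0$ when $c_1$ is small.

Thus $\hat\lambda$ is exposed, or $Ma$ is within distance $2$ of the sink. Querying the $O(1)$ grid points near $My'$ and $Ma$ then solves (Z) or (P). For an $\epsilon$-stationary point of $\Phi=\eta G$, Proposition 3.6 applies directly. The theorem now follows from (3.1). ∎

## 4 A multiscale sampling method

We use function values to locate a region that must contain a nearly critical point. Values are informative because the presence of a large gradient can be expressed by a deformation, and deformations are stable under uniform approximation.

**Definition 4.1.** A function $F:\mathbb R^n\to\mathbb R$ has an *$(r,\sigma,\delta)$-descent at $o$* if there is a continuous map $\Psi:[0,1]\times\mathbb B(o,r)\to\mathbb R^n$ such that, for all $t$ and $w$,

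$$
|\Psi_t(w)-w|\le tr,\qquad F(\Psi_t(w))\le F(w)-\sigma r(t-\delta).
$$

Increasing $\delta$ weakens this property. We use two immediate facts.

- **(F1)** If $\nabla F$ is Lipschitz and $|\nabla F|\ge\sigma>0$ on $\mathbb B(o,2r)$, then the normalized gradient flow gives an $(r,\sigma,0)$-descent.
- **(F2)** If $|F-\tilde F|\le\sigma r\delta'/2$ on $\mathbb B(o,2r)$, then an $(r,\sigma,\delta)$-descent for either function is an $(r,\sigma,\delta+\delta')$-descent for the other.

From now on put $N=(5n)^n$, $\delta=1/(8N^2)$, and $\mathcal L_r=\frac r{2n}\mathbb Z^n$.

**Lemma 4.2 (gluing).**

1. *Let $\bar r/r$ be a positive integer. Suppose $F$ has an $(r,\sigma,\delta)$-descent at every point of $\mathcal L_r\cap\mathbb B(\bar o,3\bar r)$. Then it has an $(\bar r,\sigma/(2N),r/(2\bar r))$-descent at $\bar o$.*
2. *Suppose $F$ has an $(r,\sigma,\delta)$-descent at every point of $\mathcal L_r$. Then there is a continuous $\Theta:\mathbb R^n\to\mathbb R^n$ with $|\Theta(w)-w|\le r/4$ and $F(\Theta(w))\le F(w)-\sigma r/(8N)$ for all $w$.*

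*Proof.* See Appendix B. ∎

Let $n=d_x+d$ and $w=(x,\lambda)$, and subtract a constant so that $\Phi(0)=0$. Under Assumption 2.1, $\bar y$ is $C^p$ and its derivatives of orders $1,\dots,p$ are bounded. So $\nabla\Phi$ is bounded and Lipschitz on bounded sets.

Take a cutoff $\chi$ equal to $1$ on $\mathbb B(0,2L+1)$ and supported in $\mathbb B(0,2L+2)$. For small $\epsilon$ define

$$
F=\chi\Phi+\epsilon^{-1}\big(\operatorname{dist}^2(x,\mathcal X)-\operatorname{dist}^2(\lambda,\Lambda)\big).\tag{4.1}
$$

Its gradient is $O(1/\epsilon)$-Lipschitz, and $|\nabla F|\ge1$ outside $\mathbb B(0,2L+2)$.

**Lemma 4.3 (linking).** *For all $r,\sigma>0$, there is a point of $\mathcal L_r$ at which the function (4.1) has no $(r,\sigma,\delta)$-descent.*

*Proof.* See Appendix B. ∎

**Algorithm 1.** Set $r_0=\delta/2$ and $r_{j+1}=r_j^2$. Let $J$ be the first index with $r_J\le\epsilon^2$. Put $\sigma_j=\epsilon(2N)^{j-J}$ and $\mathcal B_0=\mathbb B(0,2L+3)$. For $j=0,\dots,J$:

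1. Construct a model $\tilde F_j$ within $\delta\sigma_jr_j/8$ of $F$ on the $2r_j$-neighborhood of $\mathcal B_j$.
2. Choose $o_j\in\mathcal L_{r_j}\cap\mathcal B_j$ at which $\tilde F_j$ has no $(r_j,\sigma_j,3\delta/4)$-descent.
3. Set $\mathcal B_{j+1}=\mathbb B(o_j,3r_j)$.

Return the projection of $o_J$ onto $\mathcal X\times\Lambda$.

Step 2 uses only the model and makes no queries. We claim no bound on its computational cost.

**Proposition 4.4.** *Algorithm 1 is well defined and returns an $O(\epsilon)$-stationary point of $\Phi$.*

*Proof.* We show by induction that $F$ has no $(r_j,\sigma_j,\delta)$-descent at some point of $\mathcal L_{r_j}\cap\mathcal B_j$. For $j=0$ this follows from Lemma 4.3, because (F1) gives descents at all lattice points outside $\mathcal B_0$.

Assume the claim for $j$. By (F2), that point is eligible in Step 2. By (F2) again, $F$ has no $(r_j,\sigma_j,\delta/2)$-descent at whichever point $o_j$ is chosen. The ratio $r_j/r_{j+1}$ is an integer, $\sigma_{j+1}=2N\sigma_j$, and $r_{j+1}/(2r_j)\le\delta/2$. The contrapositive of Lemma 4.2(1) therefore gives the claim for $j+1$.

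By (F1), some point of $\mathbb B(o_J,2r_J)$ has $|\nabla F|<\epsilon$. Since $r_J\le\epsilon^2$, we get $|\nabla F(o_J)|=O(\epsilon)$. The gradient of $\chi\Phi$ is bounded, so $o_J=(x,\lambda)$ is within $O(\epsilon)$ of its projection $(\bar x,\bar\lambda)$. Hence

$$
-\nabla_x\Phi(\bar x,\bar\lambda)=2\epsilon^{-1}(x-\bar x)+O(\epsilon),\qquad
\nabla_\lambda\Phi(\bar x,\bar\lambda)=2\epsilon^{-1}(\lambda-\bar\lambda)+O(\epsilon).
$$

The leading terms lie in $N_{\mathcal X}(\bar x)$ and $N_\Lambda(\bar\lambda)$, respectively. ∎

**Proof of Theorem 2.5.** The only unknown part of $F$ is $\bar y$. At stage $j$ it is needed to accuracy of order $\sigma_jr_j$, on a ball in $\mathbb R^d$ of radius $O(\sqrt{r_j})$.

Piecewise polynomial interpolation of degree $p-1$ in each variable achieves this with mesh of order $(\sigma_jr_j)^{1/p}$. Since $\sqrt{r_j}\le r_j^{1/p}$, the number of nodes is $O(\sigma_j^{-d/p})$. Gradient descent computes $\bar y$ at each node to the required accuracy with $O(\log\epsilon^{-1})$ queries.

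The radii shrink doubly exponentially, so $2^J=O(\log\epsilon^{-1})$. Thus $\sigma_0^{-1}=\epsilon^{-1}(2N)^J=\widetilde O(\epsilon^{-1})$, and the total number of queries is $\widetilde O(\epsilon^{-d/p})$.

It remains to convert the output $(x,\lambda)$ into a KKT solution, which we do as in [3]. Take $\rho=1/\epsilon$ and $z=\bar y(\lambda)$. Let $y$ minimize the strongly convex function $g(\cdot,\lambda)-f(x,\cdot,\lambda)/\rho$. Then $|y-z|=O(\epsilon)$, so $y\in\mathcal Y$ and the lower-level gap is $O(\epsilon^2)$. Also $\nabla_yP_\rho=\nabla_zP_\rho=0$.

Taylor expansion at $(z,\lambda)$ gives

$$
\nabla_yf=\rho\nabla^2_{zz}g\,(y-z)+O(\epsilon),\qquad
\rho\big(\nabla_\lambda g(y,\lambda)-\nabla_\lambda g(z,\lambda)\big)=\rho\nabla^2_{\lambda z}g\,(y-z)+O(\epsilon).
$$

Since $\mathrm D\bar y=-[\nabla^2_{zz}g]^{-1}\nabla^2_{z\lambda}g$, we obtain $\nabla_{(x,\lambda)}P_\rho=\nabla\Phi+O(\epsilon)$.

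Computing $y$ and $z$ to accuracy $\epsilon^2$ takes $O(\log\epsilon^{-1})$ queries and changes all residuals by $O(\epsilon)$. Running the method with a small constant multiple of $\epsilon$ completes the proof. ∎

## 5 Applications

### 5.1 Limits of first-order penalty methods

The instances of Theorem 2.4 satisfy the smoothness, convexity and compactness assumptions of [1]. They also satisfy its saddle-point assumption on $g$, since $g$ is convex in $z$ and affine in $\lambda$. Taking $p=2$ gives the following.

**Corollary 5.1.** *For every fixed $d\ge8$, no algorithm finds $\epsilon$-KKT solutions of all such problems with $O(\epsilon^{-3}\log\epsilon^{-1})$ queries. This holds even if the constant may depend arbitrarily on the dimensions, smoothness constants and diameters, and even if $f$ is known and the lower level is strongly convex.*

The complexity theorem of [1] also assumes a bound along the iterates and a lower bound on $P_\rho$. Its proof bounds a regularized value function from below by evaluating the inner objective at auxiliary iterates $(u^k,v^k)$. That step requires $(u^k,v^k)\in\mathcal Y\times\Lambda$, which the update does not ensure.

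### 5.2 Ordinary minimax problems

**Corollary 5.2.** *Fix $n$ and $L\ge1$. Let $\Phi:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient with $|\nabla\Phi(0)|\le L$. Let $\mathcal X$ and $\Lambda$ be nonempty compact convex sets, each in $\mathbb B(0,L)$, with $\mathcal X\times\Lambda\subset\mathbb R^n$. A deterministic algorithm with unrestricted computation finds an $\epsilon$-stationary point of $\min_{\mathcal X}\max_\Lambda\Phi$ from $\widetilde O(\epsilon^{-n/2})$ values of $\Phi$.*

*Proof.* Proposition 4.4 uses only that $\nabla\Phi$ is bounded and Lipschitz on bounded sets. At stage $j$, multilinear interpolation of $\Phi$ with mesh of order $\sqrt{\sigma_jr_j}$ supplies the model. It uses $O(\sigma_j^{-n/2})$ values. ∎

The query exponent of minimax stationarity is therefore at most about half that of Brouwer's problem in the same dimension.

## 6 Conclusions

For a known upper level and a smooth strongly convex lower level with interior solutions, the worst-case query complexity of $\epsilon$-KKT solutions lies between $\Omega(\epsilon^{-(d-1)/p})$ and $\widetilde O(\epsilon^{-d/p})$. This holds for every fixed number $d\ge2$ of prices, with $O(d)$ other variables. Up to a factor $\epsilon^{-1/p}$ and logarithms, finding one KKT solution is as expensive as learning the follower's entire response.

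Three questions remain open: closing the last factor $\epsilon^{-1/p}$, implementing Algorithm 1 efficiently, and finding the sharp exponent for merely convex lower levels.

## Appendix A. Proofs of the lemmas in Section 3

**Proof of Lemma 3.2.** Let $\{\pi_k\}_{k\in\mathbb Z^d}$ be a smooth partition of unity by translates of one function, with $\pi_k$ supported in $k+(-1,1)^d$. Put

$$
\tilde v(\lambda)=-\sum_k\pi_k(M\lambda)\varphi(k).
$$

The indices that contribute at a given point are within $\ell_\infty$-distance one of each other, so their values do not cancel. Hence $|\tilde v|_1\le1$, with equality unless $\lambda$ is exposed.

If $\lambda_j>1$, every contributing index projects to the face $k_j=M$, where $\varphi(k)\ne e_j$. Thus $\tilde v_j\ge0$. Similarly, $\tilde v_j\le0$ if $\lambda_j<-1$.

Let $\chi$ be a cutoff equal to $0$ on $[-1,1]^d$ and to $1$ outside $(-2,2)^d$. Set $v=(1-\chi)\tilde v+\chi\lambda$. Properties 1 and 3 are immediate.

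For property 2, let $\lambda\in[-2,2]^d$ be non-exposed. If $\chi>0$, then some $|\lambda_j|>1$, and the sign condition gives $|v|_1\ge\chi$. Also $|v|_1\ge1-(2d+1)\chi$. Together these give $|v|_1\ge1/(2d+2)$, so $|v|\ge c_0$. Outside the cube, $|v|=|\lambda|\ge2$. ∎

**Proof of Lemma 3.3.** Put $q=t_1\lambda+t_2v$. Then $|q|\le T(R+1)$, so $\nabla_\xi W$ points strictly outward on the boundary of $\Xi$. Hence $\xi$ is interior, and $2(\xi-q)+t_3\nabla\psi(\xi)=0$. Consequently,

$$
|\xi-q|\le C_1/2,\qquad\text{and either }\xi=q\text{ or }|\xi|\le c_0/2 .
$$

Outside the five intervals, $\partial_\theta W=m'=1$. We check each interval in turn.

- On $I_1$ we have $q=\lambda$. If $\xi\ne0$, then $-2\xi\in\mathcal N(\lambda)$ forces $|\lambda|\ge R$ and $\xi$ antiparallel to $\lambda$. Then $|\xi-q|\ge R>C_1/2$, which is impossible. So $\xi=0$ and $\partial_\theta W=t_3'+m'=1$.
- On $I_2$, $\partial_\theta W=1+t_2'\big(2\langle q-\xi,v-\lambda\rangle+24d\big)$ with $t_2'\ge0$. The inner product vanishes if $v=\lambda$ or $\xi=q$. Otherwise $|q-\xi|\le3\sqrt d$ and $|v-\lambda|\le4\sqrt d$. In each case $\partial_\theta W\ge1$.
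- On $I_3$, $\partial_\theta W=1+2t_2'\langle t_2v-\xi,v\rangle$ with $t_2\ge1$ and $t_2'\ge0$. The inner product is nonnegative, since $\xi=t_2v$ or $|\xi|\le|v|$.
- On $I_4$, $|\xi|\ge Tc_0-C_1/2>c_0$. So $\psi(\xi)=0$ and $\partial_\theta W=1$.
- On $I_5$, $t_3=0$. So $\xi=q$ and $\partial_\theta W=1$. ∎

**Proof of Lemma 3.4.** For $i\ne\mathrm{sink}$, let $o=(i+i^+)/2$. The first half-edges $[i,o]$ are pairwise disjoint, because there are no opposite edges. The second half-edges $[o,i^+]$ are pairwise disjoint, because in addition $i\mapsto i^+$ is injective. Within each family, distinct segments are at distance at least $1/2$. The sink is at distance at least $1/2$ from all first half-edges.

Choose a smooth plateau $E$ that equals $1$ on an ellipsoid containing $[i,o]$ and is supported within distance $1/8$ of that segment. Take it to be a nonincreasing function of the quadratic defining the ellipsoid, with nonzero derivative where $0<E<1$. Then $E$ is nonincreasing along every ray from a point of the segment, and its critical values are $0$ and $1$. Choose $E'$ in the same way for $[o,i^+]$. Make these choices depend only on $i^+-i$, up to translation.

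With $Q_o(\alpha)=e^{-|\alpha-o|^2}$, consider the list

$$
u_i,\quad EQ_i,\quad E,\quad EQ_o,\quad u_o,\quad E'Q_o,\quad E',\quad E'Q_{i^+},\quad u_{i^+},
$$

indexed by $0,\dots,8$. For $1\le j\le7$, let $S_j$ be the sum over $i$ of the $j$-th entries. The last entries sum to $S_8$, and the first entries sum to $S_0-u_{\mathrm{sink}}$.

Any two consecutive entries equal $1$ at a common center, which is $i$, $o$ or $i^+$. Both are nonincreasing along rays from that center. Each entry other than $E$ and $E'$ has negative radial derivative wherever it is positive, except at the center. In a pair containing a plateau, the two entries are positive on the same set.

So a convex combination of consecutive entries is either a plateau, or has its center, with value $1$, as its only critical point of positive value. The combinations for different $i$ have disjoint supports. This proves both properties. ∎

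**Proof of Lemma 3.5.** Let $\chi(r)$ be a cutoff equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Put $U=r^2-\tau\chi(r)\,r\cos\theta$ for a small $\tau>0$. Then $U$ is strongly convex, its minimizer is $\omega_*=(\tau/2,0)$, and $\theta\,\partial_\theta U\ge0$.

Choose $\beta\ge0$, supported in $[1,4]$, so that $r^2-\beta$ has negative derivative on $(2,3)$, positive derivative on $(0,2)\cup(3,\infty)$, and value below $\min U$ at $r=3$.

On the ray $\theta=0$, the function $U-\beta$ decreases until $\tau/2$, increases until $2$, and then decreases to a value below $\min U$. We can therefore choose a smooth $\beta_1(r)\ge0$ with two properties:

- It is positive exactly on an interval $(r_-,r_+)$, where $0<r_-<\tau/2$ and $2<r_+<3$.
- On the ray $\theta=0$, we have $\partial_r(U-\beta-\beta_1)<0$ for $0<r<3$.

Let $s(\theta)$ be a cutoff with $s=0$ for $\theta\le-1$, $s=1$ for $\theta\ge0$, and $s'>0$ in between. Let $e(\theta)$ be a cutoff supported in $[-1,1]$, with $e(0)=1$ and $\theta e'(\theta)<0$ for $0<|\theta|<1$. Set $\beta_0=s\beta+e\beta_1$. Properties 1 and 2 follow.

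On the annulus $1\le r\le4$, the function $U-\beta$ is radial, and its critical set consists of the circles $r=2$ and $r=3$. Compactness gives property 3 for $\tilde\beta=\beta$.

Now consider $U_0=U-\beta_0$ on the compact sector $\{r\le4,\ |\theta|\le1\}$. Where $\beta_0=0$, we have $\nabla U_0=\nabla U\ne0$, because $\beta_0(\omega_*)>0$. Where $\beta_0>0$, we use

$$
\partial_\theta U_0=\partial_\theta U-s'\beta-e'\beta_1 .
$$

- For $-1<\theta<0$, this derivative is negative.
- For $\theta=0$, the radial derivative vanishes only at $r=3$.
- For $0<\theta<1$, the angular derivative is positive unless $\beta_1(r)=0$. In that case $\nabla U_0=\nabla(U-\beta)$, which vanishes only at $r=3$, since $\beta_1(2)>0$.
- For $\theta=1$, the critical points are $r=2$ and $r=3$.

So the critical set consists of the arc $\{r=3,\ 0\le\theta\le1\}$ and the point $(r,\theta)=(2,1)$. Near the arc, $\partial_\theta U_0=-s'\beta\le0$. Near the point, $\partial_\theta U_0=-e'\beta_1\ge0$. Compactness gives property 3 for $\tilde\beta=\beta_0$ once $\gamma$ is small. ∎

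## Appendix B. Proofs of the lemmas in Section 4

**Proof of Lemma 4.2.** Color $\mathcal L_r$ with $N$ colors by reducing its integer coordinates modulo $5n$. Closed balls of radius $r$ around points of one color are disjoint. Every point of $\mathbb R^n$ is within $r/4$ of $\mathcal L_r$.

For each lattice point $o$ covered by the hypothesis, let $\Psi^o$ be its descent. Let $\phi_o$ be a cutoff equal to $1$ on $\mathbb B(o,r/2)$ and to $0$ on the boundary of $\mathbb B(o,r)$. For one color, define a homotopy by

$$
w\longmapsto\Psi^o_{\,s\phi_o(w)/(4N)}(w),\qquad s\in[0,1],
$$

on each ball of that color, and by the identity elsewhere. It is continuous, moves points by at most $sr/(4N)$, and raises $F$ by at most $\sigma r\delta$.

A *sweep* performs these $N$ homotopies in turn. It moves points by at most $r/4$. A point that starts within $r/4$ of a covered lattice point $o$ is still in $\mathbb B(o,r/2)$ when the color of $o$ is processed. So the full sweep lowers $F$ by at least

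$$
\frac{\sigma r}{4N}-N\sigma r\delta=\frac{\sigma r}{8N}.
$$

A partial sweep raises $F$ by at most $\sigma r/(8N)$. Taking $\Theta$ to be one sweep proves part 2.

For part 1, perform $k=4\bar r/r$ sweeps, parametrized uniformly by $t\in[0,1]$. The displacement by time $t$ is at most $t\bar r$. Points of $\mathbb B(\bar o,\bar r)$ therefore stay in $\mathbb B(\bar o,2\bar r)$, within $r/4$ of covered lattice points. By time $t$, the function has decreased by at least

$$
(tk-2)\frac{\sigma r}{8N}=\frac{\sigma}{2N}\,\bar r\Big(t-\frac r{2\bar r}\Big).\qquad∎
$$

**Proof of Lemma 4.3.** Suppose that descents exist at all lattice points, and let $\Theta$ be the map of Lemma 4.2(2). Fix $x_0\in\mathcal X$, $\lambda_0\in\Lambda$ and an integer $k\ge1$.

The map that sends $\lambda$ to the price component of $\Theta^k(x_0,\lambda)$ is continuous and differs from the identity by a bounded amount. By Brouwer's theorem, it takes the value $\lambda_0$ at some $\lambda$.

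Let $C=\sup|\chi\Phi|$. By (4.1), $F(x_0,\lambda)\le C$ and $F(\Theta^k(x_0,\lambda))\ge-C$. Hence $k\sigma r/(8N)\le2C$ for every $k$, which is impossible. ∎
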